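# Two-Layered Approximate RLS Identification with Memory Proportional to the Number of Poorly Excited Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares (RLS) and the known methods for identification under finite excitation (FE) store on the order of $n^2$ numbers for $n$ parameters and a general regressor. The gradient method stores $n$, but one poorly excited direction can stop its convergence. This paper shows that memory is needed only for the poorly excited directions. We combine an inner gradient layer with an outer RLS layer of low rank. For every bounded regressor, every output sequence and a forgetting factor sufficiently close to one, the resulting deterministic algorithm minimizes the exponentially weighted least squares cost up to a factor that depends only on the design parameters. If each data window has at most $q$ poorly excited directions, it stores $(2q+2)n$ numbers. These directions may be unknown, moving and arbitrarily weak. For noise-free data and such a regressor fixed in advance, $q$ randomly recorded equations give almost sure exponential convergence under FE, at a rate independent of the FE level. Among deterministic estimators whose state is continuous in the data, the memory is optimal up to a constant factor for $q\le n/2$, and convergence under FE alone requires quadratic memory even for $q=1$.

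## 1. INTRODUCTION

RLS with exponential forgetting (EF) converges at a rate set by the forgetting factor, however ill-conditioned a persistently exciting regressor may be. Its price is an $n\times n$ covariance matrix. The gradient method needs no matrix, but its rate is set by the least excited direction, and it can fail without persistent excitation (PE). Often only some directions lack excitation (Bittanti et al., 1990). A fixed feedback law, for example, can impose one linear relation on an otherwise rich regressor.

The methods designed for incomplete excitation keep the quadratic cost. Directional forgetting updates a full information matrix (Cao and Schwartz, 2000; Lai and Bernstein, 2024). Concurrent learning records at least $n$ regressors (Chowdhary and Johnson, 2010). Regressor extension and hybrid estimators use $n\times n$ matrices (Aranovskiy et al., 2017; Ortega et al., 2022; Saoud et al., 2026). Tsuruhara and Ito (2025), whose work is our starting point, place an EF-RLS layer on top of a directional forgetting layer to overcome the slowness of gradient-based learning under FE. Each of their layers has a full matrix.

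Two kinds of cheaper algorithms are known. Fast RLS requires a shift-structured regressor (Ljung et al., 1978). Sketched second-order methods retain a few *most* excited directions (Liberty, 2013; Luo et al., 2016), and so do not resolve the least excited ones. There are also obstructions. Exact ridge regression needs $n(n+3)/2$ continuous states (Jenkinson Alvarez, 2026), and approximate streaming regression needs quadratic memory in general (Dagan et al., 2019).

In this paper, we show that the cost is governed by the number $q$ of poorly excited directions. The results are as follows.

1. A deterministic two-layered algorithm attains the EF least squares cost up to a constant factor, for all bounded regressors and all outputs (Theorem 2). It stores $(2q+2)n$ numbers without knowing $q$ (Theorem 1). Its forgetting half-life must exceed a polynomial in $n$, the window length and the inverse of the level that defines poor excitation.
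2. If a bound $q$ is known, a randomized version satisfies the same error bound in mean square. Its required half-life, counted in windows, depends only logarithmically on $n$ and the window length.
3. With $q$ randomly recorded equations, the estimate converges exponentially under FE, for noise-free data and a regressor fixed in advance (Theorem 3).
4. For deterministic estimators with a continuous state, the order $nq$ is necessary for $q\le n/2$. Below quadratic order, neither the approximation factor nor the randomization in item 3 can be removed (Theorem 4).

Several ingredients come from earlier work. Treating the few slow modes of an iteration separately is the idea of the recursive projection method (Shroff and Keller, 1993). Low-rank covariances are used in reduced-rank square-root filters (Verlaan and Heemink, 1997) and in assimilation in the unstable subspace (Trevisan and Uboldi, 2004). The closest error analysis we know is that of Majda and Tong (2018), for ensemble filters whose dynamics are assumed to have low effective dimension. Han and Narendra (2012) adapt a combination of $n+1$ gradient estimators at a second level. We also use the eigenvalue shrinkage of Liberty (2013) and the range finder of Halko et al. (2011). To our knowledge, a multiplicative least squares guarantee at memory $O(n(q+1))$, uniform in the weakness and motion of the poorly excited directions, is new.

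## 2. Problem Formulation and Preliminaries

Consider the model
$$y(k+1)=\phi^T(k)\theta+v(k),\qquad k\ge0, \tag{1}$$
with $\phi(k),\theta\in\mathbb R^n$. Unless stated otherwise, $\theta$ is any vector and (1) defines $v$. Thus $v$ may contain noise and the effect of parameter changes. For $\lambda\in(0,1)$, let
$$J_k(\theta)=\lambda^k\|\theta\|^2+\sum_{i<k}\lambda^{k-i}v^2(i),\qquad R(k)=\lambda^kI+\sum_{i<k}\lambda^{k-i}\phi(i)\phi^T(i).$$
EF-RLS computes the minimizer $\theta_{LS}(k)$ of $J_k$, and
$$J_k(\theta)=\min J_k+(\theta-\theta_{LS}(k))^TR(k)(\theta-\theta_{LS}(k)). \tag{2}$$

Divide time into *windows* of $T$ steps. We assume throughout that
$$W_i\triangleq\sum_{k=iT}^{(i+1)T-1}\phi(k)\phi^T(k)\le I,\qquad i\ge0. \tag{3}$$
Any regressor with a known bound satisfies (3) after the data are divided by a constant. Fix a level $\alpha\in(0,1]$.

**Definition 1.** The *deficiency* of window $i$ is the number of eigenvalues of $W_i$ smaller than $\alpha$. The regressor has *deficiency at most $q$* if every window does.

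Deficiency zero implies PE. For $q\ge1$, the small eigenvalues may vanish, and their eigenvectors may change arbitrarily between windows.

**Definition 2.** The regressor is FE if $\sum_{k<k_e}\phi(k)\phi^T(k)>0$ for some $k_e$.

**Problem Formulation.** Find a recursive estimate $\hat\theta(k)$ that stores $O(n(q+1))$ numbers when the deficiency is at most $q$, and satisfies $J_k(\hat\theta(k))\le C\min J_k$ with $C$ independent of $k$ and of the data.

We write $\tilde\theta=\hat\theta-\theta$. Arithmetic is exact, and the clock is not counted as memory.

The covariance matrices below are singular. For $P=ZZ^T\ge0$, define
$$V(w,P)=\min\{\|c\|^2:Zc=w\}.$$
This equals $w^TP^\dagger w$ on the range of $P$ and $+\infty$ elsewhere. The definition gives
$$V(w,P_1+P_2)=\min_{w_1+w_2=w}\big[V(w_1,P_1)+V(w_2,P_2)\big],\qquad V(w,APA^T)=\min_{Aw'=w}V(w',P). \tag{4}$$
In particular, $V$ is nonincreasing in $P$. Let $g=P\phi/(1+\phi^TP\phi)$ and $P'=P-g\phi^TP$. The usual RLS identities, applied on the range of $P$, give for every scalar $\varepsilon$
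$$V(w,P')=V(w,P)+(\phi^Tw)^2, \tag{5}$$
$$V\big(w-g(\phi^Tw+\varepsilon),P'\big)=V(w,P)+\varepsilon^2-\frac{(\phi^Tw+\varepsilon)^2}{1+\phi^TP\phi}. \tag{6}$$

## 3. Proposed methods

The inner layer is a gradient update, which removes the error in all but a few directions. The outer layer is an RLS update whose covariance is carried along by the inner layer, so that only those few directions survive in it.

### 3.1 Inner gradient layer

Let $A(k)=I-\phi(k)\phi^T(k)$, and set
$$\ell=1+\lceil\log_2T\rceil,\quad \kappa=\frac{2\ell^2}{\alpha},\quad m=\lceil2\kappa\ln(5440\,n^2\kappa)\rceil,\quad L=mT,\quad\delta=e^{-m/\kappa}.$$
Applying $x\ge x/2+\ln x$ to $x=m/\kappa$ yields
$$\delta\le\frac1{5440\,n^2m}. \tag{7}$$
*Block* $j$ consists of the steps $jL\le k<(j+1)L$. Let $q_j$ be the largest deficiency of its $m$ windows, and let $\Phi_j=A((j+1)L-1)\cdots A(jL)$.

**Lemma 1.** (a) Let $w(k+1)=A(k)w(k)$ for $t\le k<t'$, where these steps lie in one window, and put $E=\sum_{k=t}^{t'-1}(\phi^T(k)w(k))^2$. Then
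$$E\le\|w(t)\|^2-\|w(t')\|^2\le2E,\qquad\|w(t')-w(t)\|^2\le E,\qquad\sum_{k=t}^{t'-1}(\phi^T(k)w(t))^2\le\ell^2E.$$
(b) We have $\|\Phi_j\|\le1$, and at most $2q_j$ singular values of $\Phi_j$ exceed $\sqrt\delta$.

**Proof.** (a) Put $\varepsilon_k=\phi^T(k)w(k)$. One step decreases $\|w\|^2$ by $(2-\|\phi(k)\|^2)\varepsilon_k^2$, which gives the first claim. Let $F$ have the columns $\phi(k)$. Then $\|F\|\le1$ by (3), and $w(t)-w(t')=F\varepsilon$, which gives the second.

Next, $F^Tw(t)=(I+G)\varepsilon$, where $G$ is the strictly lower triangular part of $F^TF$. Repeated bisection of the index set writes $G$ as a sum of $\lceil\log_2T\rceil$ matrices. Each consists of submatrices of $F^TF$ with disjoint rows and disjoint columns, and so has norm at most one. Hence $\|I+G\|\le\ell$. This is the standard triangular truncation bound; see Oswald and Zhou (2015).

(b) Each $A(k)$ is a contraction. Put $q=q_j$ and assume $2q<n$, since otherwise there is nothing to prove. By (a), the transition matrix $\Psi$ of window $i$ satisfies $\Psi^T\Psi\le I-W_i/\ell^2$. The product of its $2q+1$ largest squared singular values is therefore at most $e^{-(q+1)\alpha/\ell^2}$. This product is submultiplicative, so
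$$\sigma_{2q+1}(\Phi_j)^{2(2q+1)}\le e^{-m(q+1)\alpha/\ell^2}\le\delta^{2q+1}.\qquad\blacksquare$$

### 3.2 Proposed RLS algorithm

At the end of block $j$, the small eigenvalues of the covariance are removed and an orthogonal projector $\Pi_j$ is added. We use one of two rules, each with an associated integer $p$.

- **Cyclic rule.** Take $\Pi_j=e_ie_i^T$, where $e_i$ is the coordinate vector with $i=1+(j\bmod n)$. Set $p=5n^2m$.
- **Random rule.** Given $q$, draw an $n\times(2q+2)$ standard Gaussian matrix $\Xi_j$ at the start of the block and multiply it by $A(k)$ at each step. Let $\Pi_j$ project onto the range of $\Phi_j\Xi_j$. Set $p=1$.

Whenever the random rule is used, we assume that the deficiency is at most $q$. We also assume that $\Xi_j$ is independent of the earlier draws and the data up to the end of block $j$, taken jointly. Feedback from the estimate to the plant is allowed, because $\Xi_j$ does not affect the estimate during block $j$.

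Choose the shrinkage $s$ and the forgetting factor by
$$s=\frac1{136\,p},\qquad 2^{-1/(pL)}\le\lambda<1, \tag{8}$$
and put $H=1/(1-\lambda^T)$. Then $8\delta\le s$ by (7), and $H\ge m\ge\ell$. For a symmetric matrix $X$, let $X_+$ be obtained by replacing its negative eigenvalues with zero.

---
**Algorithm 1.** Two-layered low-rank RLS

**Step 1.** Set $k=0$, $\hat\theta(0)=0$ and $P(0)=0$.

**Step 2** (outer layer). With $\phi=\phi(k)$, compute
$$g=\frac{P(k)\phi}{1+\phi^TP(k)\phi},\qquad\theta'=\hat\theta(k)+g\,[y(k+1)-\phi^T\hat\theta(k)],\qquad P'=P(k)-g\phi^TP(k).$$

**Step 3** (inner layer). Compute
$$\hat\theta(k+1)=\theta'+\phi\,[y(k+1)-\phi^T\theta'],\qquad P^-(k+1)=\lambda^{-1}A(k)P'A(k).$$

**Step 4.** If $k+1=(j+1)L$, set $P(k+1)=(P^-(k+1)-sI)_++\Pi_j$. Otherwise set $P(k+1)=P^-(k+1)$. Increase $k$ and return to Step 2.

---

**Remark 1.** Only a factor $Z$ of $P=ZZ^T$ is stored. With $\zeta=Z^T\phi$ and $\rho=1+\|\zeta\|^2$, Steps 2 and 3 replace it by
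$$\lambda^{-1/2}A(k)\Big(Z-\frac{Z\zeta\zeta^T}{\rho+\sqrt\rho}\Big).$$
For $r$ columns this costs $O(nr)$ operations. Step 4 needs one thin singular value decomposition per block.

Group the blocks into consecutive *cycles* of $p$ blocks. For a cycle, let $\Theta$ be the time-ordered product of its matrices $(I-\Pi_j)\Phi_j$. The next lemma shows that no error can escape both the inner layer and the projectors.

**Lemma 2.** Under the cyclic rule, $\|\Theta d\|^2\le\|d\|^2/8$ for all $d$. Under the random rule, $\mathbb E\|\Theta d\|^2\le\mathbb E\|d\|^2/8$ for every $d$ determined before the cycle.

**Proof.** For the cyclic rule, consider a sweep of $n$ blocks that uses $e_1,\dots,e_n$. Let $d_0$ be the initial vector and $d_i$ its image after the $i$th projection, so that $e_i^Td_i=0$. By Lemma 1(a), a window moves the vector by at most the square root of the decrease of its squared norm. The same is true of a projection. Hence
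$$\|d_{i-1}-d_i\|^2\le(m+1)\big(\|d_{i-1}\|^2-\|d_i\|^2\big).$$
If $Q_i$ projects onto coordinates $i,\dots,n$, then $d_0=\sum_iQ_i(d_{i-1}-d_i)$, as can be checked in each coordinate. The Cauchy–Schwarz inequality gives $\|d_0\|^2\le2nm(\|d_0\|^2-\|d_n\|^2)$. A cycle contains $5nm$ sweeps, so $\|\Theta\|^2\le e^{-5/2}<1/8$.

For the random rule, condition on $d$ and $\Phi_j$. Let $U_1$ contain the leading $r=\min(2q,n)$ right singular vectors of $\Phi_j$, and let $U_2$ contain the others. Then $X_1=U_1^T\Xi_j$ and $X_2=U_2^T\Xi_j$ are independent standard Gaussian matrices. Put $c=X_1^\dagger U_1^Td$, with $c=0$ if $r=0$. Almost surely $U_1^T(d-\Xi_jc)=0$, so Lemma 1(b) gives
$$\|\Theta d\|^2\le\|\Phi_j(d-\Xi_jc)\|^2\le\delta\,\|U_2^Td-X_2c\|^2.$$
The inverse Wishart mean $\mathbb E(X_1X_1^T)^{-1}=I/(2q+1-r)$ gives $\mathbb E\|c\|^2\le\|U_1^Td\|^2$. The right side therefore has mean at most $\delta(\|U_2^Td\|^2+n\|U_1^Td\|^2)\le n\delta\|d\|^2$. The claim follows from (7). $\blacksquare$

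## 4. Stability analysis and discussion

### 4.1 Bounds on the covariance matrix

We first show that $P(k)$ has low rank and is dominated by a multiple of the EF-RLS covariance $R^{-1}(k)$.

**Theorem 1.** Consider Algorithm 1 with either rule, under (3) and (8).

(a) Throughout block $j+1$, $\operatorname{rank}P(k)\le2q_j+\operatorname{rank}\Pi_j$. If the deficiency is at most $q$, the algorithm thus stores at most $(2q+2)n$ numbers with the cyclic rule and $(6q+5)n$ with the random rule.

(b) For all $k$ and $w$,
$$w^TR(k)w\le44H^2\,V(w,P(k)),\qquad R(k)\le3H\,I.$$

**Proof.** By (4) and (5),
$$V(w,P^-(k+1))=\lambda\min_{A(k)w'=w}\big[V(w',P(k))+(\phi^T(k)w')^2\big].$$
At the end of a block, $P\le P^-+I$, so $V(w,P)\ge\min_u[V(w-u,P^-)+\|u\|^2]$. Apply these relations backward to $P(0)=0$. If $V(w,P(k))<\infty$, we obtain a path
$$w(0)=0,\qquad w(i+1)=A(i)w(i)+u(i+1),\qquad w(k)=w,$$
with $u(i)=0$ unless $i$ is a multiple of $L$, such that
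$$\sum_{i<k}\lambda^{k-i}(\phi^T(i)w(i))^2+\sum_{1\le i\le k}\lambda^{k-i}\|u(i)\|^2\le V(w,P(k)). \tag{9}$$
The same holds for $P^-(k)$, with $u(k)=0$.

(a) Let $k=(j+1)L$ and $V(w,P^-(k))\le1$. Then $w=\Phi_jw_0$, where $w_0=w(jL)$. The weights in (9) are at least $1/2$ on block $j$, so Lemma 1(a) gives $\|w_0\|^2-\|\Phi_jw_0\|^2\le4$.

Let $\sigma_i$ be the singular values of $\Phi_j$, and let $c_i$ be the coordinates of $w_0$ in its right singular basis. By Lemma 1(b),
$$\sum_{i>2q_j}\sigma_i^2c_i^2\le\frac\delta{1-\delta}\sum_i(1-\sigma_i^2)c_i^2\le8\delta\le s.$$
For every unit vector $z$ orthogonal to the leading $2q_j$ left singular vectors, it follows that
$$z^TP^-(k)z=\max\{(z^Tw)^2:V(w,P^-(k))\le1\}\le s.$$
Thus at most $2q_j$ eigenvalues survive the shrinkage. Steps 2 and 3 do not increase the rank, and $P=0$ in block 0. Counting $\hat\theta$, $Z$ and, for the random rule, the propagated Gaussian matrix gives the stated totals.

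(b) Write $V=V(w,P(k))$, assumed finite. Put $\nu=\lambda^T\ge1/2$, $t_i=iT$ and $\omega_i=\lambda^{k-t_i}$ for $0\le i\le\lfloor k/T\rfloor$. The weights $\lambda^{k-t}$ in window $i$ lie between $\omega_i$ and $2\omega_i$, and $\sum_i\omega_i\le H$. By (3), $R(k)\le(1+2H)I\le3HI$.

Let $E_i$ be the sum of $(\phi^T(t)w(t))^2$ over the steps $t<k$ of window $i$, plus $\|u(t_{i+1})\|^2$ if $t_{i+1}\le k$. By (9), $\sum_i\omega_iE_i\le V$. By Lemma 1(a),
$$D_i\triangleq\|w-w(t_i)\|\le\sum_{l\ge i}\sqrt{2E_l},\qquad\text{so}\qquad\sqrt{\omega_i}\,D_i\le\sum_{l\ge i}\nu^{(l-i)/2}\sqrt{2\omega_lE_l}.$$
Young's convolution inequality yields
$$\sum_i\omega_iD_i^2\le\frac{2V}{(1-\sqrt\nu)^2}\le8H^2V.$$
Lemma 1(a) and (3) bound the sum of $(\phi^T(t)w)^2$ over the same steps by $2\ell^2E_i+2D_i^2$. Moreover, $\lambda^k\|w\|^2=\omega_0D_0^2$. Therefore
$$w^TR(k)w\le\omega_0D_0^2+2\sum_i\omega_i(2\ell^2E_i+2D_i^2)\le(4\ell^2+40H^2)V\le44H^2V.\qquad\blacksquare$$

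### 4.2 Comparison with full least squares

The following is the main result. With the cyclic rule it needs no excitation assumption, so excitation affects only the memory.

**Theorem 2.** Consider Algorithm 1 under (3) and (8), and let $C=48000\,H^2$. With the cyclic rule, for all data, all $\theta$ and all $k$,
$$\tilde\theta^T(k)R(k)\tilde\theta(k)\le C\,J_k(\theta), \tag{10}$$
$$J_k(\hat\theta(k))\le C\min J_k. \tag{11}$$
With the random rule, under its deficiency and independence assumptions, (10) holds for each fixed $\theta$ with expectations on both sides. If the data are fixed in advance, (11) also holds in expectation.

**Proof.** We split the error as $\theta-\hat\theta(k)=w(k)+d(k)$, starting from $w(0)=0$ and $d(0)=\theta$. The part $w$ is measured by $a(k)=V(w(k),P(k))$, and the part $d$ by its Euclidean norm.

*One step.* Put $\varepsilon=\phi^Td+v$. The prediction error in Step 2 is $\phi^Tw+\varepsilon$. Hence Steps 2 and 3 preserve the splitting if we update
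$$w\leftarrow A\,[w-g(\phi^Tw+\varepsilon)],\qquad d\leftarrow d-\phi\varepsilon=Ad-\phi v.$$
By (4), (6) and $\|\phi\|\le1$,
$$a_{\rm new}\le\lambda(a+\varepsilon^2),\qquad\|d_{\rm new}\|^2\le\|d\|^2-\varepsilon^2+2\varepsilon v\le\|d\|^2-\tfrac12\varepsilon^2+2v^2. \tag{12}$$

*End of a block.* Write $P^-=(P^--sI)_++P_2$, where $0\le P_2\le sI$. Let $w=w_1+b$ be the minimizing decomposition in (4), and put $\eta=V(b,P_2)$. Then $\|b\|^2\le s\eta$. Set $z=\Pi_j(d+b)$ and update
$$w\leftarrow w_1+z,\qquad d\leftarrow(I-\Pi_j)(d+b).$$
The sum $w+d$ is unchanged, and (4) gives
$$a_{\rm new}\le a-\eta+\|z\|^2,\qquad\|d_{\rm new}\|^2+\|z\|^2=\|d+b\|^2. \tag{13}$$

*Within a cycle.* Let the cycle start at $k_0$ with values $a_0,d_0$, and let $k_0\le k\le k_0+pL$. All sums below run over the operations between $k_0$ and $k$. Define
$$Y=\sum v^2,\qquad B=\sum\|b\|,\qquad S^2=\|d(k)\|^2+\tfrac12\sum\varepsilon^2+\sum\|z\|^2.$$
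By (12), a step increases $S^2$ by at most $2v^2$. By (13), a block end increases $S$ by at most $\|b\|$. Induction gives $S\le(\|d_0\|^2+2Y)^{1/2}+B$, and hence
$$S^2\le2\|d_0\|^2+4Y+2B^2. \tag{14}$$
There are at most $p$ block ends, so $B^2\le ps\sum\eta=\frac1{136}\sum\eta$. By (8), all powers of $\lambda$ arising within the cycle lie in $[1/2,1]$. Thus (12)–(14) give
$$a(k)\le\lambda^{k-k_0}a_0+2S^2-\tfrac12\sum\eta\le\lambda^{k-k_0}a_0+4\|d_0\|^2+8Y-64B^2. \tag{15}$$
The negative term will pay for the error caused by shrinkage.

*End of a cycle.* The recursion for $d$ is linear, with inputs $v$ and $b$. At $k=k_0+pL$ we therefore have $d(k)=\Theta d_0+d'$, where $d'$ is the response to the same inputs from zero. The argument for (14) gives $\|d'\|^2\le4Y+2B^2$, so
$$\|d(k)\|^2\le2\|\Theta d_0\|^2+8Y+4B^2. \tag{16}$$
Take the Lyapunov function $\mathcal L=a+16\|d\|^2$. The terms in $B^2$ cancel between (15) and (16). With Lemma 2 and $\lambda^{pL}\ge1/2$, we obtain
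$$\mathcal L(k_0+pL)\le\lambda^{pL}a_0+4\|d_0\|^2+32\|\Theta d_0\|^2+136Y\le\lambda^{pL}\mathcal L(k_0)+136Y. \tag{17}$$
On the other hand, $J_k(\theta)\ge\lambda^{k-k_0}J_{k_0}(\theta)+Y/2$ throughout the cycle, and $\mathcal L(0)=16J_0(\theta)$. By induction, $\mathcal L(k_0)\le272J_{k_0}(\theta)$ at the start of every cycle.

*Conclusion.* At any time $k$ in a cycle, (14) and (15) give
$$a(k)+\|d(k)\|^2\le\mathcal L(k_0)+12Y\le544\,J_k(\theta).$$
By Theorem 1(b),
$$\tilde\theta^TR\tilde\theta\le2\big(44H^2a+3H\|d\|^2\big)\le47872\,H^2J_k(\theta).$$
This proves (10). Taking $\theta=\theta_{LS}(k)$ in the last bound and using (2) proves (11).

For the random rule, Lemma 2 is used only in the second inequality of (17). Take expectations there and in the subsequent inequalities. If the data are fixed in advance, $\theta_{LS}(k)$ is a fixed vector, so (11) follows as well. $\blacksquare$

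**Corollary 1.** Use the cyclic rule under (3) and (8). Suppose that $v(k)=0$ for $k\ge k_c$, the earlier outputs being arbitrary. Whenever the denominator is positive,
$$\|\tilde\theta(k)\|^2\le\frac{C\,J_{k_c}(\theta)}{\lambda_{\min}\big[\sum_{i=k_c}^{k-1}\lambda^{k_c-i}\phi(i)\phi^T(i)\big]}. \tag{18}$$

**Proof.** In (10), use $J_k(\theta)=\lambda^{k-k_c}J_{k_c}(\theta)$ and keep only the terms of $R(k)$ with $i\ge k_c$. $\blacksquare$

**Remark 2.** For noise-free data, the error of EF-RLS is $-(I+\sum_{i<k}\lambda^{-i}\phi(i)\phi^T(i))^{-1}\theta$. It vanishes for every $\theta$ exactly when the denominator in (18), with $k_c=0$, diverges. Algorithm 1 therefore converges for every regressor for which EF-RLS with the same $\lambda$ does. This includes all regressors with $\lambda_{\min}[\sum\phi\phi^T]\to\infty$. With $k_c>0$, (18) describes recovery after an unannounced parameter change.

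**Remark 3.** The random rule allows a forgetting half-life of $m$ windows. Up to a logarithmic factor, this is the time constant $\ell^2/\alpha$ that Lemma 1 gives the gradient method when *all* directions have level $\alpha$. The cyclic rule requires $5n^2m^2$ windows. Neither requirement involves the excitation in the weak directions.

### 4.3 Convergence under finite excitation

EF-RLS itself need not converge under FE. As in Tsuruhara and Ito (2025), we add an augmented regressor that retains past data, but here it has only $q$ columns.

Let $q\ge1$, and let $\xi(k)\in\mathbb R^q$ be independent standard Gaussian vectors. Starting from zero, compute
$$\Omega(k+1)=\Omega(k)+\frac{\phi(k)\xi^T(k)}{(k+1)^2},\qquad M(k+1)=M(k)+\frac{y(k+1)\xi(k)}{(k+1)^2}.$$
After each window, append the $q$ scalar equations $\Omega^T\theta=M$, divided by $1+\|\Omega\|_F$. Divide the whole extended stream by $\sqrt2$. Run Algorithm 1 on it, with $T+q$ and $\alpha/2$ in place of $T$ and $\alpha$. This requires $q(n+1)$ additional numbers.

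**Theorem 3.** Let the regressor be fixed in advance, satisfy (3), have deficiency at most $q$, and be FE. Let $v=0$. With either rule, the extended algorithm stores $O(nq)$ numbers and, almost surely,
$$\limsup_{k\to\infty}\|\tilde\theta(k)\|^{2/k}\le\lambda.$$

**Proof.** Let $\Omega_i$ be the value of $\Omega$ after window $i$, and put $\bar\Omega_i=\Omega_i/(1+\|\Omega_i\|_F)$. The extended stream is noise-free and has window matrices $W_i'=(W_i+\bar\Omega_i\bar\Omega_i^T)/2\le I$. Its deficiency at level $\alpha/2$ is at most $q$. Thus Theorems 1 and 2 apply, and it remains to bound $W_i'$ from below.

Let the columns of $N_i$ be orthonormal eigenvectors for the $q$ smallest eigenvalues of $W_i$. The columns of $\Omega_i$ are independent centered Gaussian vectors with covariance
$$G_i=\sum_{k<(i+1)T}(k+1)^{-4}\phi(k)\phi^T(k).$$
By FE, $G_i\ge\gamma I$ for some $\gamma>0$ and all large $i$. Since $N_i$ is deterministic, $N_i^T\Omega_i=(N_i^TG_iN_i)^{1/2}\Gamma_i$, where $\Gamma_i$ is a $q\times q$ standard Gaussian matrix.

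The distance of a column of $\Gamma_i$ from the span of the others is distributed as the modulus of a standard normal variable. The smallest singular value is at least $q^{-1/2}$ times the least such distance. Hence $\Pr\{\sigma_{\min}(\Gamma_i)\le t\}\le q^{3/2}t$. Also, $\Omega(k)$ converges almost surely. By the Borel–Cantelli lemma, there is almost surely a $c\in(0,1]$ such that
$$\sigma_{\min}(\bar\Omega_i^TN_i)\ge\tau_i\triangleq c\,i^{-2}\quad\text{for all large }i.$$

Write a unit vector as $x=N_iz+x^\perp$ with $N_i^Tx^\perp=0$. If $\|x^\perp\|\ge\tau_i/4$, then $x^TW_ix\ge\alpha\tau_i^2/16$. Otherwise $\|\bar\Omega_i^Tx\|\ge\tau_i\|z\|-\|x^\perp\|\ge\tau_i/2$. Therefore $W_i'\ge(\alpha\tau_i^2/32)I$.

Let $k'\ge k$ count the steps of the extended stream. Its last complete window shows that $\lambda_{\min}[R(k')]$ is eventually at least a constant times $k'^{-4}$. With the cyclic rule, (10) gives $\tilde\theta^TR\tilde\theta\le C\lambda^{k'}\|\theta\|^2$. With the random rule, Markov's inequality and the Borel–Cantelli lemma give this bound eventually, with an additional factor $k'^2$. Polynomial factors do not change the exponential rate. $\blacksquare$

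**Remark 4.** Without the recorded equations, Algorithm 1 can wind up under noise when excitation ceases, as EF-RLS does. With them, suppose in addition that the $N_i$ can be chosen to converge. Then $\bar\Omega_i^TN_i$ almost surely has a nonsingular limit, so the extended regressor is eventually PE. For bounded $v$, the vector $M-\Omega^T\theta$ is almost surely bounded. By (10), the cyclic rule then has a bounded parameter error.

### 4.4 Limits of low-order identification

A deterministic estimator has *continuous order* $d$ if, at each time, its state is a continuous $\mathbb R^d$-valued function of the past data, and its present and future estimates depend on those data only through the state. It may be nonlinear and time-varying. We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of a $D$-dimensional normed space to $\mathbb R^d$, with $d<D$, identifies two antipodal points.

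**Theorem 4.** Let $n\ge2$, $T\ge2n$, $\alpha\le1/2$ and $1/2\le\lambda^T<1$. Consider an estimator of continuous order $d$ and data satisfying (3).

(a) Let $1\le q<n$. If (11) holds with some finite $C$ for all data of deficiency at most $q$, then $d\ge(q+1)(n-q)$.

(b) If (11) holds for all data of deficiency zero and $d<n(n+1)/2$, then $C\ge1/(64\sqrt\alpha)$.

(c) If $\tilde\theta(k)\to0$ for all noise-free FE data of deficiency at most one, then $d\ge\lfloor(n+1)^2/4\rfloor$.

**Proof.** Unused steps of a window are filled with zeros. For $1\le r<n$, consider the $r$ equations
$$[\,I_r\;\;X\,]\,\theta=b,\qquad\|X\|_F^2+\|b\|^2=1. \tag{19}$$
They form a sphere in a space of dimension $r(n-r+1)$. For each $(X,b)$, some $t\in\{0,\pm e_1,\dots,\pm e_{n-r}\}$ makes $u=b-Xt$ satisfy $\|u\|\ge n^{-1/2}$. The vectors $\theta_\pm=(\pm u,t)$ solve (19) for $\pm(X,b)$ and are uniformly bounded. They give equal outputs for regressors orthogonal to $h=(u,0)/\|u\|$. Either set of equations, together with an orthonormal basis of $h^\perp$, has a positive definite Gram matrix. By compactness, its smallest eigenvalue is bounded below uniformly.

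(a) Take $r=n-q$ and suppose $d<r(q+1)$. Present (19), divided by $\sqrt2$, in each of $j$ windows. The nonzero eigenvalues of these windows lie in $[1/2,1]$. Two antipodal systems lead to the same state. Append to both one window containing an orthonormal basis of $h^\perp$, with the common outputs of $\theta_\pm$.

The two estimates at $k=(j+1)T$ coincide. By (11), their costs are at most $C\lambda^k\|\theta_\pm\|^2$. The last two windows then force the common estimate to lie within $O(\lambda^{k/2})$ of both $\theta_+$ and $\theta_-$. For large $j$, this contradicts $\|\theta_+-\theta_-\|\ge2n^{-1/2}$.

(b) For symmetric $X$ of operator norm one, put $W(X)=\exp\big(\tfrac12(I+X)\ln\alpha\big)$. Its eigenvalues lie in $[\alpha,1]$. Present the columns of $W(X)^{1/2}$ with zero outputs in each of $j_1$ windows. Some $X$ and $-X$ lead to the same state. Exchanging them if necessary, there is a unit vector $u$ with $W(X)u=\alpha u$ and $W(-X)u=u$.

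Append $j_2$ windows with regressors $\alpha^{1/4}e_1,\dots,\alpha^{1/4}e_n$ and outputs generated by $\theta=u$, where $1/4<\lambda^{j_2T}\le1/2$. For large $j_1$, each of the two groups of windows contributes to $J_k$ between $H/8$ and $H$ times the squared residual of one of its windows. Also $\lambda^k\le H\alpha$.

The record with $X$ then has $\min J_k\le J_k(u)\le2H\alpha$, and the record with $-X$ has $\min J_k\le J_k(0)\le H\sqrt\alpha$. If the common estimate has $u^T\hat\theta\le1/2$, its cost on the first record is at least $H\sqrt\alpha/32$. Otherwise its cost on the second is at least $H/32$. In both cases $C\ge1/(64\sqrt\alpha)$.

(c) Take $r=\lfloor(n+1)/2\rfloor$, so that $r(n-r+1)=\lfloor(n+1)^2/4\rfloor$, and suppose $d$ is smaller. Present (19) once, divided by $2$. Two antipodal systems lead to the same state after $r$ steps. In the rest of the first window and in every later window, present an orthonormal basis of $h^\perp$ divided by $\sqrt2$, with the common outputs of $\theta_\pm$. Both records satisfy (3), are FE and have deficiency at most one. Their estimates coincide from step $r$ on, although $\theta_+\ne\theta_-$. $\blacksquare$

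**Remark 5.** Under the cyclic rule, $(\hat\theta,P)$ depends continuously on the data. If the deficiency is at most $q$, the differences of possible values of $P$ lie in a semialgebraic cone of dimension at most $(4q+2)n$. A generic linear map into $\mathbb R^{(4q+2)n}$ therefore encodes $P$ injectively. Hence, for $1\le q\le n/2$, under (8) and the hypotheses of Theorem 4, the least continuous order that achieves (11) with a finite $C$ lies between $(q+1)n/2$ and $(4q+3)n$.

## 5. Examples

The following comparisons are analytical. Let $h$ be an unknown unit vector, $T=n$, $\alpha=1$ and $v=0$. Window $i$ consists of any orthonormal basis of $h^\perp$, followed by $\epsilon_ih$ with $0\le\epsilon_i<1$. The deficiency is one.

**Case (i): vanishing excitation.** Take $\epsilon_i=1/(i+2)$. The unit-gain gradient method retains the fraction $\prod_i(1-\epsilon_i^2)=1/2$ of its initial error along $h$. RLS without forgetting, with unit initial covariance, retains $6/\pi^2$. Algorithm 1 with the cyclic rule stores $4n$ numbers, and (18) gives
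$$\|\tilde\theta((i+1)n)\|^2\le C\,(i+2)^2\lambda^{in}\|\theta\|^2.$$

**Case (ii): finite excitation.** Take $\epsilon_0=\epsilon>0$ and $\epsilon_i=0$ afterward. EF-RLS retains a fixed fraction of its error along $h$. A unit-gain gradient method that replays the sample $\epsilon h$ reduces this error only by the factor $1-\epsilon^2$ per replay. The algorithm of Theorem 3 stores $O(n)$ numbers, and its squared error almost surely decays at exponential rate $\lambda$ or faster for every $\epsilon$.

## 6. CONCLUSIONS

An inner gradient layer and a low-rank outer RLS layer attain the EF least squares cost up to a constant factor, for bounded regressors and sufficiently slow forgetting. Their memory is proportional to the number of poorly excited directions, even when those directions move. For $q\le n/2$, this order is optimal among deterministic estimators with a continuous state. For noise-free data and a regressor fixed in advance, randomly recorded equations extend exponential convergence to FE at the same order of memory, whereas deterministic continuous estimators need quadratic order.

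The constants have not been optimized, and finite-precision behavior has not been studied. The best dependence of the approximation factor and the admissible forgetting factor on $n$ and $\alpha$ remains open.

## REFERENCES

Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A. (2017). Performance enhancement of parameter estimators via dynamic regressor extension and mixing. *IEEE Trans. Automatic Control*, 62(7).

Bittanti, S., Bolzern, P., and Campi, M. (1990). Recursive least-squares identification algorithms with incomplete excitation: convergence analysis and application to adaptive control. *IEEE Trans. Automatic Control*, 35(12).

Cao, L. and Schwartz, H. (2000). A directional forgetting algorithm based on the decomposition of the information matrix. *Automatica*, 36(11).

Chowdhary, G. and Johnson, E. (2010). Concurrent learning for convergence in adaptive control without persistency of excitation. *IEEE Conference on Decision and Control*.

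Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498.

Halko, N., Martinsson, P.G., and Tropp, J.A. (2011). Finding structure with randomness. *SIAM Review*, 53(2).

Han, Z. and Narendra, K.S. (2012). New concepts in adaptive control using multiple models. *IEEE Trans. Automatic Control*, 57(1).

Jenkinson Alvarez, R. (2026). Prediction is not a sufficient memory state. arXiv:2610.13881.

Lai, B. and Bernstein, D.S. (2024). SIFt-RLS: Subspace of information forgetting recursive least squares. arXiv:2404.10844.

Liberty, E. (2013). Simple and deterministic matrix sketching. *ACM SIGKDD Conference on Knowledge Discovery and Data Mining*.

Ljung, L., Morf, M., and Falconer, D. (1978). Fast calculation of gain matrices for recursive estimation schemes. *International Journal of Control*, 27(1).

Luo, H., Agarwal, A., Cesa-Bianchi, N., and Langford, J. (2016). Efficient second order online learning by sketching. *Advances in Neural Information Processing Systems*, 29.

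Majda, A.J. and Tong, X.T. (2018). Performance of ensemble Kalman filters in large dimensions. *Communications on Pure and Applied Mathematics*, 71(5).

Ortega, R., Romero, J.G., and Aranovskiy, S. (2022). A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor. arXiv:2205.00099.

Oswald, P. and Zhou, W. (2015). Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra and its Applications*, 478.

Saoud, A., Johnson, R.S., and Sanfelice, R.G. (2026). Robust hybrid finite-time parameter estimation without persistence of excitation. arXiv:2603.02534.

Shroff, G.M. and Keller, H.B. (1993). Stabilization of unstable procedures: the recursive projection method. *SIAM Journal on Numerical Analysis*, 30(4).

Trevisan, A. and Uboldi, F. (2004). Assimilation of standard and targeted observations within the unstable subspace of the observation–analysis–forecast cycle system. *Journal of the Atmospheric Sciences*, 61(1).

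Tsuruhara, S. and Ito, K. (2025). Discrete-time two-layered forgetting RLS identification under finite excitation. arXiv:2504.19518.

Verlaan, M. and Heemink, A.W. (1997). Tidal flow forecasting using reduced rank square root filters. *Stochastic Hydrology and Hydraulics*, 11.
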